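# Exact Small-Delay Tradeoff of Delay, Power and CSIT Quality for OFDM Links with Short Scheduling Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least average power needed for an average delay $D\to0$ on an OFDM link with imperfect channel state information at the transmitter (CSIT) and constant circuit power. The link has i.i.d. Rayleigh block fading with $d\ge2$ taps and more than $d$ subcarriers. Bounded i.i.d. bursts arrive periodically, one codeword is sent per slot, and failed codewords are discarded. Lau and Koh gave the law $\mathcal O(D\exp(1/D))$ for a fluid model of the dynamic backpressure (DBP) algorithm at a fixed packet error rate (PER).

We determine the minimum over all causal policies in the slotted system, up to a factor $1+o(1)$, for arbitrary CSIT and slot length $o(D/\log(1/D))$. A variant of DBP with vanishing PER attains it. Under the same slot condition, Gaussian CSIT is asymptotically as good as perfect CSIT if and only if its error variance is $o(1/\log^2(1/D))$. For a fixed positive Gaussian error variance and slot length $o(D^2)$, the minimum is asymptotic to $C_1D^{1-1/d}e^{a/D}$, whereas a fixed PER $\varepsilon$ requires $C_2De^{a/((1-\varepsilon)D)}$. The constants $a,C_1,C_2$ are explicit.

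## I. Introduction

Transmit power can be traded against queueing delay, and this tradeoff is well studied at large delay [2], [3]. At small delay, Berry [4] analyzed how the average delay approaches one slot as the power grows. Lee and Jindal [5] found asymptotically optimal schedulers for one packet with a hard deadline. These works assume perfect CSIT and have no packet errors.

A second line of work allows errors and retransmissions. Bettesh and Shamai [6] studied delay-minimizing power and rate control with outages. Wu and Jindal [7] showed, without CSIT or a queue, that the goodput-optimal PER decreases with the SNR. Du et al. [8] optimized the target PER for latency as the number of antennas grows.

The closest work is that of Lau and Koh [1]. They analyze DBP at a fixed PER in a virtual continuous time system. Their Corollaries 1 and 2 bound its delay from above and its power from below. From these bounds they infer the law $\mathcal O(D\exp(1/D))$, with CSIT quality entering the coefficients. Three difficulties stand between that law and the optimal tradeoff.

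- **Precision in the Delay:** The power is exponential in $1/D$. To determine it up to a factor $1+o(1)$, the delay must be known up to $o(D^2)$. At this precision the slot length matters.
- **A Converse for All Policies:** A policy may adapt its rate, its PER and its subcarrier powers to the whole past. An analysis of one algorithm does not bound such policies.
- **Coupling of PER and CSIT Quality:** The best PER vanishes with $D$. The answer therefore depends on the lower tail of the mutual information of correlated subcarriers, conditioned on the CSIT.

We address these difficulties with a one-slot inequality between goodput and power, summed along each burst, and a matching drift analysis of the slotted queue. Theorem 1 gives the optimal power, including its leading constant, for arbitrary CSIT and slot length $o(D/\log(1/D))$. Theorem 2 evaluates it for Gaussian CSIT. Theorem 3 gives the sharp form of the law in [1] for fixed imperfect Gaussian CSIT and slot length $o(D^2)$, and shows that it exceeds the optimum by a factor exponential in $1/D$.

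Several ingredients are borrowed. Power proportional to the backlog appears in [1] and in speed scaling [9]. Adding a fictitious backlog is the place-holder technique [10]. Fluid value functions are used for stochastic queues in [11]. Optimizing the PER follows [6]–[8], and the exponent calculation in Appendix F is in the style of [12].

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $n,\ d$ | numbers of subcarriers and taps ($n_F,\ N_d$ in [1]) |
| $\Delta,\ T$ | slot length and arrival period |
| $B,\ U$ | burst size and backlog, in nats |
| $p,\ \rho,\ S$ | power, rate and goodput per subcarrier |
| $\ell,\ s$ | nominal rate and nominal service per slot |
| $\Gamma$ | goodput gap |
| $P^*(D)$ | least average power at average delay at most $D$ |

## II. System Model

We use the link and source of [1], with the exact mutual information and a larger class of policies.

### A. Fading Channel and CSIT Model

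Let $2\le d<n$ and $z\sim\mathcal{CN}(0,\mathbf I_d)$. The gain of subcarrier $i\in\{1,\dots,n\}$ is
$$H_i=H_i(z)=\sum_{l=1}^d\sigma_lz_le^{-2\pi\mathrm j\,il/n},\qquad \sigma_l>0,\quad\sum_l\sigma_l^2=1 .$$
Each $H_i$ is a linear form of norm one. Any $d$ of these forms are linearly independent, by the Vandermonde determinant.

The CSIT $\hat H$ is any random element jointly distributed with $z$. *Gaussian CSIT* with error variance $\sigma_e^2\in[0,1]$ means that $\hat H=\hat z$ and $z=\hat z+\sigma_ew$, where $\hat z\sim\mathcal{CN}(0,(1-\sigma_e^2)\mathbf I_d)$ and $w\sim\mathcal{CN}(0,\mathbf I_d)$ are independent.

**Assumption 1 (Block Fading).** The pairs $(z(k),\hat H(k))$ are i.i.d. over slots $k$ and independent of the arrivals.

In each slot the transmitter chooses subcarrier powers $p_i\ge0$, with mean $p$, and a rate $n\rho\ge0$. The mutual information and goodput per subcarrier are
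$$I=\frac1n\sum_i\log(1+p_i|H_i|^2),\qquad S=\rho\,\mathbf 1\{\rho\le I\}.$$
Put $Y_\eta=\frac1n\sum_i\log(|H_i|^2+\eta)$ and $Y=Y_0$. Then $Y\le\log\|z\|^2$ and $\mathbb EY=-\gamma_E$, where $\gamma_E$ is Euler's constant. For $\eta>0$, the inequality $1+p_ix\le(p_i+1/\eta)(x+\eta)$ and concavity give
$$I\le\log(p+1/\eta)+Y_\eta,\qquad\text{and in particular}\qquad I\le\log(1+p)+\|z\|^2. \tag{1}$$
With equal powers, $I=\log p+Y_{1/p}\ge\log p+Y$.

### B. Bursty Source, Queue Dynamics and Control Policy

**Assumption 2 (Bursty Source).** A period has $N=T/\Delta$ slots. The burst $B_m$ arrives at the start of period $m$. The bursts are i.i.d. copies of $B\ge0$, whose essential supremum $B_{\max}$ is positive and finite.

Deterministic arrivals are a special case. Let $A(mN)=B_m$, and let $A(k)=0$ in other slots. The backlog obeys
$$U(0)=B_0,\qquad U(k+1)=[U(k)-n\Delta S(k)]^++A(k+1).$$

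**Definition 1 (Causal Policy).** Let $\mathcal F_k$ be generated by the arrivals up to slot $k$, all earlier channels and CSIT, and an independent random seed. A policy chooses $(\rho,p_1,\dots,p_n)$ in slot $k$ as a function of $\mathcal F_k$ and $\hat H(k)$.

### C. Power Consumption and Delay

The average delay, in the form given by Little's law, and the average power are
$$\bar D=\frac{T}{\mathbb EB}\limsup_{M\to\infty}\frac1M\sum_{k<M}\mathbb EU(k),\qquad \bar P=\limsup_{M\to\infty}\frac1M\sum_{k<M}\mathbb E\big[np(k)+P_{cct}\mathbf 1\{p(k)>0\}\big].$$
Always $\bar D\ge\Delta$. For $D>\Delta$, let $P^*(D)$ be the infimum of $\bar P$ over all policies with $\bar D\le D$.

Limits are taken along any sequence of systems with $D\to0$. The channel law, the law of $B$, $T$ and $P_{cct}$ are fixed. The slot length and the CSIT model may vary. The letters $c,C$ denote positive constants that do not vary along the sequence.

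## III. Dynamic BackPressure Power Control with Rate Backoff

### A. Nominal Rate

The source enters through the constants
$$a=\frac{\mathbb EB^2}{2n\,\mathbb EB},\qquad u_*=\exp\Big(\frac{\mathbb E[B^2\log B]}{\mathbb EB^2}-\frac12\Big),\qquad K=\frac{n\,\mathbb EB}{Tu_*}.$$
For deterministic arrivals, $a=B/(2n)$ and $K=n\sqrt e/T$.

Let $\Phi_s(u)=\sum_{k\ge0}(u-ks)^+$. This is the accumulated backlog when $u$ nats are served at exactly $s$ nats per slot. Put $\mathcal D(\ell)=\Delta\,\mathbb E\Phi_{n\Delta\ell}(B)/\mathbb EB$.

**Lemma 1 (Nominal Rate).** For $D>\Delta$ there is a unique $\ell$ with $\mathcal D(\ell)=D$, and $s=n\Delta\ell<B_{\max}$. Moreover,
$$\frac a{D-\Delta/2}\le\ell\le\frac{2B_{\max}}{nD},\qquad \ell=\frac a{D-\Delta/2}+\mathcal O\Big(\frac{\Delta^2}{D^3}\Big). \tag{2}$$
If $\limsup\Delta/D<1$, then $\limsup s<B_{\max}$.

*Proof:* See Appendix A.

Thus $\ell=\Theta(1/D)$ and $s=\Theta(\Delta/D)$. If $\Delta/D\to0$, then $\ell\sim a/D$.

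### B. Goodput Gap

At power $e^L$ on every subcarrier, the rate $L+b$ is decoded whenever $b\le Y$.

**Definition 2 (Goodput Gap and Efficient Backoff).** With the supremum taken over measurable functions $b=b(\hat H)$, let
$$G(L)=\sup_b\mathbb E\big[(L+b)\mathbf 1\{b\le Y\}\big],\qquad\Gamma(L)=L-G(L).$$
For a backoff rule $b\ge-\ell$, put $S^\circ=(\ell+b)\mathbf 1\{b\le Y\}$. The rule is *efficient* if $\mathbb ES^\circ=G(\ell)-o(1)$. Its *spread* is $v=1+\mathbb E|S^\circ-G(\ell)|$.

Efficient rules exist, since replacing $b$ by $\max(b,-\ell)$ does not lower the objective. Computing $\Gamma$ is a one-slot problem that does not involve the queue.

**Lemma 2 (Properties of the Gap).** For large $L$, uniformly over CSIT models,
$$-C\le\Gamma(L)\le2\log L+C,\qquad|\Gamma(L+t)-\Gamma(L)|\le C|t|\frac{\log L}L\quad(|t|\le L/2).$$
Every efficient rule has $\Pr(b>Y)=\mathcal O(\log\ell/\ell)$ and $v=\mathcal O(\log\ell)$.

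*Proof:* See Appendix A.

**Lemma 3 (One-Slot Inequality).** For every CSIT model, every action that is a function of $\hat H$, and every $L\ge1$,
$$\mathbb ES\le e^{-L}\,\mathbb Ep+G(L-1)+C/L .$$

*Proof:* See Appendix B.

### C. The Algorithm

For $\delta>0$ let
$$y(u)=\log\frac{\min(u,B_{\max})+\delta}{u_*},\qquad \mu_\delta=\mathbb E\int_0^Bu\,y(u)\,du .$$
The choice of $u_*$ makes $\mathbb E\int_0^Bu\log(u/u_*)\,du=0$. Therefore
$$0<\mu_\delta=\mathbb E\int_0^Bu\log(1+\delta/u)\,du\le\delta\,\mathbb EB. \tag{3}$$

The *DBP power rule at level $L_0$* is silent when $U=0$. Otherwise it uses
$$p_1=\dots=p_n=e^{L_0+y(U)}=\frac{\min(U,B_{\max})+\delta}{V},\qquad V=u_*e^{-L_0}. \tag{4}$$
Compared with the rule in [1], it has no water-filling offset, and it has a cap and a place-holder $\delta$.

**Definition 3 (DBP with Rate Backoff).** Use (4) with $L_0=\ell+\Gamma(\ell)$. Send at rate $\rho=[\log p+b(\hat H)]^+$, where $b$ is an efficient rule.

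## IV. Delay-Power Tradeoff with Imperfect CSIT

### A. Per-Period Bounds

The next two lemmas convert one-slot estimates into bounds for the queue. In both, $\chi\in(0,1]$ is fixed.

**Lemma 4 (Lower Bound on the Power).** Let $L_0$ be a level that may vary with $D$. Suppose that a policy has $\bar D\le D$ and satisfies
$$\mathbb E[S(k)\mid\mathcal F_k]-\ell\le\chi\big(e^{-L_0-x}\,\mathbb E[p(k)\mid\mathcal F_k]+x-1\big)+o(1), \tag{5}$$
uniformly over slots, histories and bounded sets of real $x$. If $\Delta/D\to0$, then $\bar P\ge(1-o(1))KDe^{L_0}$. If $\limsup\Delta/D<1$, then $\bar P\ge cDe^{L_0}$ for small $D$.

*Proof:* See Appendix C.

**Lemma 5 (Delay and Power of DBP).** Fix $\delta>0$. Let $\ell\to\infty$ be any sequence with $s=n\Delta\ell\le B_{\max}$, and let $\ell/2\le L_0\le C\ell$ and $1\le v\le\ell$. Use the power rule (4) and a rate that is a function of $(U,\hat H)$. Suppose that, uniformly in $u>0$:

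- (B1) $\mathbb E[S\mid U=u]=\ell+\chi y(u)+o(1)$.
- (B2) $\mathbb E[\,|S-\ell|\mid U=u]\le Cv$.
- (B3) $S\ge\ell/3$ on an event of probability at least $c$ that is determined by $(z,\hat H)$ and does not depend on $u$.

Then
$$\bar D\le\mathcal D(\ell)-\frac{\chi\mu_\delta-Csv-o(1)}{n\ell^2\,\mathbb EB},\qquad \bar P\le\frac{e^{L_0}}{u_*T\ell}\Big(\frac{\mathbb EB^2}2+\delta\,\mathbb EB+Cs+o(1)\Big). \tag{6}$$

*Proof:* See Appendix D.

### B. Optimal Tradeoff

**Theorem 1 (Optimal Power-Delay Tradeoff at Small Delay).** Let $D\to0$, with arbitrary CSIT.

(i) Suppose that some efficient rule has $v\Delta/D\to0$. This holds for every CSIT model if $\Delta=o(D/\log(1/D))$. Then
$$\boxed{P^*(D)=(1+o(1))\,K\,D\,e^{\ell+\Gamma(\ell)}.} \tag{7}$$
DBP with this backoff rule, and with $\delta\to0$ slowly enough, meets the delay constraint and attains (7).

(ii) If $\limsup\Delta/D<1$ and some efficient rule has bounded spread, then $P^*(D)=\Theta(De^{\ell+\Gamma(\ell)})$.

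*Proof:* See Appendix E.

### C. Effect of CSIT Quality

Write $P^*_{\sigma_e}$ for $P^*$ under Gaussian CSIT, so that $P_0^*$ refers to perfect CSIT. Let
$$\omega=\pi^{-d}\operatorname{vol}\Big\{z\in\mathbb C^d:\prod_i|H_i(z)|<1\Big\}.$$
Appendix F shows that $\omega$ is finite.

**Theorem 2 (Tradeoff under Gaussian CSIT).** Let $D\to0$.

(a) Let $\sigma_e\in(0,1]$ be fixed and $\Delta/D\to0$. Then
$$P_0^*(D)\sim Ke^{\gamma_E}De^\ell,\qquad P^*_{\sigma_e}(D)\sim K(e\,d\,a\,\omega)^{1/d}\,\frac{e^{1-1/\sigma_e^2}}{\sigma_e^2}\,D^{1-1/d}e^\ell. \tag{8}$$
The conditional $1/(d\ell)$-quantile of $Y$ given $\hat z$ is an efficient backoff. If only $\limsup\Delta/D<1$, both formulas hold within constant factors.

(b) If $\Delta=o(D/\log(1/D))$ and $\sigma_e\log(1/D)\to\alpha\in[0,\infty]$, then
$$P^*_{\sigma_e}(D)/P_0^*(D)\to e^{\alpha^2/2}.$$

(c) If $\Delta=o(D/\log(1/D))$ and $\sigma_e^2\log(1/D)\to\beta\in(0,\infty)$, then $P^*_{\sigma_e}(D)/P_0^*(D)=D^{-\theta(\beta)+o(1)}$, where
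$$\theta(\beta)=\mathbb E\max\Big\{0,\ \frac1n\Big(1-\frac{\min_i|H_i|^2}\beta\Big),\ \frac1d\Big(1-\frac{\|z\|^2}\beta\Big)\Big\}. \tag{9}$$

*Proof:* See Appendix F.

### D. Cost of a Fixed PER

A policy has *fixed PER* $\varepsilon$ if $\Pr(\rho>I\mid\mathcal F_k,\hat H(k))=\varepsilon$ whenever $\rho>0$. This is the design constraint of [1]. Let $P^{\rm fix}_\varepsilon(D)$ be the infimum of $\bar P$ over such policies with $\bar D\le D$. Let $Q_\varepsilon$ be the conditional $\varepsilon$-quantile of $Y$ given $\hat z$.

**Theorem 3 (Tradeoff at Fixed PER).** Fix $\varepsilon\in(0,1)$ and Gaussian CSIT with $\sigma_e\in(0,1]$. If $D\to0$ and $\Delta=o(D^2)$, then
$$P^{\rm fix}_\varepsilon(D)\sim Ke^{-\mathbb EQ_\varepsilon}\,D\exp\Big(\frac a{(1-\varepsilon)D}\Big), \tag{10}$$
and the power rule (4) attains this. If only $\limsup\Delta/D<1$, then $P^{\rm fix}_\varepsilon(D)\ge cDe^{\ell/(1-\varepsilon)}$ for small $D$.

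*Proof:* See Appendix G.

**Remark 1 (Interpretation).**

- **Comparison with [1]:** Equation (10) identifies both constants in the law of [1] and proves it optimal among fixed-PER policies. By (8), letting the PER vanish saves a factor of order $D^{1/d}\exp\big(\frac{\varepsilon a}{(1-\varepsilon)D}\big)$.
- **CSIT quality:** In the optimal tradeoff, a fixed Gaussian error costs a factor of order $D^{-1/d}$, so it changes more than a coefficient. The exponent $\theta(\beta)$ increases continuously from $0$ to $1/d$. The second formula in (8) is therefore informative only when $\sigma_e^2\log(1/D)$ is large. Formula (7) has no such restriction.
- **Slot length:** By (2), $e^\ell\sim e^{a/D}$ if and only if $\Delta=o(D^2)$. For longer slots, the fluid exponent $a/D$ underestimates the power.
- **Subcarrier allocation and circuit power:** The converse allows arbitrary subcarrier powers, and equal powers attain it. Circuit power does not affect the leading term.

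## V. Conclusion

For slots that are short relative to the delay, we have determined the optimal small-delay power, including its constant, and shown that a DBP variant with vanishing PER attains it. When the slot length is comparable to $D$, we obtain only the order of the power, under the hypotheses of Theorem 1(ii). The regime $D/\Delta\to1$, layered coding and hybrid ARQ are not covered.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The function $s\mapsto\mathbb E\Phi_s(B)/\mathbb EB$ is continuous. It decreases strictly from $\infty$ to $1$ on $(0,B_{\max}]$ and equals $1$ afterwards. Setting it equal to $D/\Delta$ gives existence, uniqueness and both claims about $s$.

Let $\varphi$ be the fractional part of $u/s$. Summing the arithmetic progression gives
$$\Phi_s(u)=\frac{u^2}{2s}+\frac u2+\frac s2\varphi(1-\varphi).$$
Hence $D=a/\ell+\Delta/2+r$ with $0\le r\le\Delta s/(8\,\mathbb EB)$, which gives the lower bound on $\ell$. The upper bound follows from $\Phi_s(B)\le B(B/s+1)\le2BB_{\max}/s$. Finally,
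$$\ell-\frac a{D-\Delta/2}=\frac{\ell r}{D-\Delta/2}=\mathcal O(\Delta^2/D^3).\qquad\blacksquare$$

*Lemma 2.* Since $G(L)\le\mathbb E(L+Y)^+$, we have $\Gamma(L)\ge-\mathbb E|Y|$. The arithmetic-geometric mean inequality gives $\mathbb Ee^{-Y/2}\le\mathbb E|H_1|^{-1}=\sqrt\pi$. The constant rule $b=-2\log L$ thus has $\Pr(b>Y)\le\sqrt\pi/L$, and so $\Gamma(L)\le2\log L+\sqrt\pi$.

The function $G$ is a supremum of affine functions with slopes in $[0,1]$. Hence $\Gamma$ is concave and nondecreasing. Its slope on $[L/2,\infty)$ is at most $(\Gamma(L/2)-\Gamma(L/4))/(L/4)\le C\log L/L$.

For an efficient rule, $\ell-\Gamma(\ell)-o(1)=\mathbb ES^\circ\le\ell\Pr(b\le Y)+\mathbb E|Y|$. This bounds $\Pr(b>Y)$. Also $S^\circ\le\ell+Y^+$, so
$$\mathbb E|S^\circ-\ell|\le\ell-\mathbb ES^\circ+2\,\mathbb EY^+=\mathcal O(\log\ell),$$
which bounds $v$. $\blacksquare$

## Appendix B: Proof of Lemma 3

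Assume $\mathbb Ep<\infty$. Put $h=e^{-L/4}$ and $L'=L-1+h$, and define the following functions of $\hat H$:
$$t=\log(p+e^{L/2})-L,\qquad b=\rho-L-t-h.$$
The event $\mathcal E=\{\min_i|H_i|^2<h\}$ has probability at most $nh$. We claim that
$$S-e^t\le(L'+b)^+\mathbf 1\{b\le Y\}+(L+\|z\|^2)\mathbf 1_{\mathcal E}. \tag{11}$$

If decoding fails, the left side is negative. On $\mathcal E$, (1) gives $S\le L+t+\|z\|^2$, and $t\le e^t$.

Suppose that decoding succeeds outside $\mathcal E$. With $\eta=e^{-L/2}$ we have $Y_\eta\le Y+h$. Then (1) gives $\rho\le L+t+Y+h$, that is, $b\le Y$. Since $t-e^t\le-1$, we obtain $S-e^t=L+h+b+t-e^t\le L'+b$. This proves (11).

The first term on the right of (11) has mean at most $G(L')\le G(L-1)+h$, as one sees by using the rule $\max(b,-L')$. The second has mean at most $CLe^{-L/8}$, by the Cauchy–Schwarz inequality. Since $e^t=e^{-L}p+e^{-L/2}$, the lemma follows. $\blacksquare$

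## Appendix C: Proof of Lemma 4

We weight the goodput of each slot by the backlog that it saves later in the period. Suppose that $\lambda>0$ and a bounded function $\psi$ satisfy, in every slot,
$$\frac u\chi\big(\mathbb E[S(k)\mid\mathcal F_k]-\ell\big)\le\lambda\,\mathbb E[p(k)\mid\mathcal F_k]-\psi(u),\qquad0\le u\le B_{\max}. \tag{12}$$

Consider one period with burst $B$, and number its slots from $0$. Let $J=\lceil B/s\rceil$. Since $Ns=nT\ell\to\infty$, we have $J\le N$ for small $D$. Whatever backlog is left from earlier periods, $U(k)\ge B-\frac s\ell\sum_{j<k}S(j)$. Summing over $k<J$ gives
$$\sum_{k<N}U(k)\ge\Phi_s(B)-\frac1\ell\sum_{j<J}u_j\,(S(j)-\ell),\qquad u_j=(J-1-j)s .$$
We may assume $\bar P<\infty$. The weights $u_j$ are known at the start of the period, so (12) yields
$$\mathbb E\sum_{k<N}U(k)\ge\mathbb E\Phi_s(B)+\frac\chi\ell\Big(\mathbb E\sum_{i<J}\psi(is)-\lambda\,\mathbb E\sum_{j<N}p(j)\Big).$$
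Average over periods. The upper limit of the averaged left side is at most $D\,\mathbb EB/\Delta=\mathbb E\Phi_s(B)$. That of the averaged power sum is at most $N\bar P/n=T\ell\bar P/s$. Hence
$$\bar P\ge\frac1{\lambda T\ell}\,\mathbb E\Big[s\sum_{0\le i<B/s}\psi(is)\Big]. \tag{13}$$

Suppose first that $\Delta/D\to0$. Apply (5) with $x=y(u)$ and note that $ue^{-y(u)}\le u_*$. This gives (12) with $\lambda=u_*e^{-L_0}$ and $\psi(u)=u(1-y(u)-o(1))$. As $s\to0$, the Riemann sums in (13) converge uniformly in $B$, so
$$\bar P\ge\frac{e^{L_0}}{u_*T\ell}\Big(\frac{\mathbb EB^2}2-\mu_\delta-o(1)\Big).$$
We have $\mathbb EB^2/(2u_*T\ell)=Ka/\ell\sim KD$. Letting $\delta\to0$ and using (3) proves the first claim.

Suppose next that $\limsup\Delta/D<1$. Fix $s_1$ with $\limsup s<s_1<B_{\max}$. For all $0<s'\le s_1$,
$$s'^2\,\mathbb E\sum_{0\le i<B/s'}i\ \ge\ \tfrac12\mathbb E[B(B-s_1)^+]=:c_1>0. \tag{14}$$
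With $x=0$, (5) gives (12) for $\lambda=B_{\max}e^{-L_0}$ and $\psi(u)=u/2$. The second claim follows from (13) and (14). $\blacksquare$

## Appendix D: Proof of Lemma 5

We first analyze a queue without arrivals and then bound the leftover between periods.

Start from $U_0=u_0$ and let $U_{k+1}=(U_k-\xi_k)^+$, where $\xi_k=sS(k)/\ell$. Let $\tau$ be the first time the queue is empty. By (1), $0\le S\le C\ell+\|z\|^2$. Hence
$$(S-\ell)^2\le C\ell|S-\ell|+\|z\|^2(C\ell+\|z\|^2).$$
With (B1) and (B2), and conditionally on $U_k=u>0$, we obtain
$$\mathbb E\xi_k-s=\frac s\ell(\chi y(u)+o(1)),\quad\mathbb E|\xi_k-s|\le\frac{Csv}\ell,\quad\mathbb E(\xi_k-s)^2\le\frac{Cs^2v}\ell,\quad\mathbb E\xi_k^2\le Cs^2. \tag{15}$$

*Step 1: Clearing time.* We have $\sum_{k<\tau}\min(\xi_k,s)\le u_0+s$. By (B3), each term has conditional mean at least $cs/3$. Therefore $s\,\mathbb E\tau\le C(1+u_0)$.

*Step 2: Sums along the trajectory.* Let $f$ be bounded by $M$ and $M$-Lipschitz on $[0,u_0]$. For $k<\tau$,
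$$sf(U_k)-\int_{U_{k+1}}^{U_k}f=f(U_k)(s-\xi_k)+f(U_k)(\xi_k-U_k)^++r_k,\qquad|r_k|\le M\xi_k^2 .$$
By (15), the first and third terms have conditional means bounded in absolute value by $CMs/\ell$ and $CMs^2$. The second vanishes unless $k=\tau-1$. Its sum over $k$ is therefore bounded in absolute value by $CMs+\frac{Ms}\ell\sum_{k<\tau}\|z(k)\|^2$. Step 1 now gives
$$\Big|\,s\,\mathbb E\sum_{k<\tau}f(U_k)-\int_0^{u_0}f\,\Big|\le CM(1+u_0)(s+1/\ell). \tag{16}$$
Taking $f=e^y$ bounds the energy:
$$\mathbb E\sum_{k<\tau}p(k)\le\frac{e^{L_0}}s\Big[\int_0^{u_0}e^{y(u)}du+(Cs+o(1))(1+u_0)\Big]. \tag{17}$$

*Step 3: Accumulated backlog.* The function $\Phi_s$ vanishes on $(-\infty,0]$ and satisfies $\Phi_s(u)-\Phi_s(u-s)=u$ for $u>0$. Its derivative at $x$ is within $1$ of $x^+/s$. Between $u-s$ and $u-\xi$, the derivative is thus within $2+|\xi-s|/s$ of $u/s$. It follows that
$$\Phi_s(u-\xi)-\Phi_s(u)\le-u-\frac us(\xi-s)+2|\xi-s|+\frac{(\xi-s)^2}s .$$
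By (15), the conditional mean of the right side is at most $-u-u(\chi y(u)-o(1))/\ell+Csv/\ell$. Sum up to $\tau$, and apply Step 1 and (16) with $f(u)=uy(u)$ and $M=C(1+u_0)$. This gives
$$\mathbb E\sum_{k<\tau}U_k\le\Phi_s(u_0)-\frac1{s\ell}\Big[\chi\int_0^{u_0}uy(u)\,du-(Csv+o(1))(1+u_0)^2\Big]. \tag{18}$$

*Step 4: Leftover backlog.* Let $R_m$ be the backlog just before $B_m$ arrives, so $R_0=0$. Let $Z_m$ count the slots of period $m$ in which the event of (B3) occurs. Then $Z_m$ is binomial and independent of $R_m$, and
$$R_{m+1}\le(R_m+B_{\max}-sZ_m/3)^+ .$$
Since $s\le B_{\max}$ and $Ns=nT\ell$, the number $q=\mathbb Ee^{B_{\max}-sZ_m/3}$ is at most $Ce^{-c\ell}$. From $\mathbb Ee^{R_{m+1}}\le1+q\,\mathbb Ee^{R_m}$ we get $\mathbb Ee^{R_m}\le1/(1-q)$. Hence $\sup_m\mathbb E(R_m+R_m^2)\le Ce^{-c\ell}$.

The sums of $p$ and $U$ over period $m$ are at most those of the queue without arrivals started from $u_0=B_m+R_m$. Replacing $u_0$ by $B_m$ changes $s\ell\,\Phi_s(u_0)$, and the brackets in (17) and (18), by at most $C\ell(R_m+R_m^2)$. The mean of this change is $o(1)$, uniformly in $m$.

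Finally, multiply (18) by $\Delta/\mathbb EB$ and (17) by $n/N$. We have $\Delta/(s\ell)=1/(n\ell^2)$, $n/(Ns)=1/(T\ell)$ and $P_{cct}=o(e^{L_0}/\ell)$. This yields (6). $\blacksquare$

## Appendix E: Proof of Theorem 1

Take $\chi=1$ and $L_0=\ell+\Gamma(\ell)$. By Lemma 2, $G(L_0+x-1)=\ell+x-1+\mathcal O(\log^2\ell/\ell)$ for bounded $x$. Conditionally on $\mathcal F_k$, an action is a function of $\hat H(k)$. Lemma 3 with $L=L_0+x$ therefore shows that every policy satisfies (5). Lemma 4 gives both lower bounds.

We next check (B1)–(B3) for Definition 3. At backlog $u>0$, let $S'=(\log p+b)\mathbf 1\{b\le Y\}$. Then $S\ge S'$, and
$$S'-\ell=(S^\circ-G(\ell))+y(u)-(\Gamma(\ell)+y(u))\mathbf 1\{b>Y\}.$$
By Lemma 2, the last term has mean absolute value $o(1)$. Thus $\mathbb ES'=\ell+y(u)+o(1)$ and $\mathbb E|S'-\ell|\le Cv$.

Inequality (5) with $x=y(u)$ gives $\mathbb ES\le\ell+y(u)+o(1)$. Hence $\mathbb E|S-S'|=o(1)$, and (B1) and (B2) follow. For (B3), use the event $\{S^\circ\ge\ell/2\}$. Its probability tends to one, and on it $S\ge S^\circ-C\ge\ell/3$.

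*Part (i).* Here $sv\to0$. Since $\mu_\delta>0$, (6) gives $\bar D\le D$ for small $D$, and
$$\bar P\le\big(1+2\delta\,\mathbb EB/\mathbb EB^2+o(1)\big)KDe^{L_0}.$$
This holds for each fixed $\delta$, so a diagonal choice $\delta\to0$ proves (7). The sufficient condition on $\Delta$ follows from $v=\mathcal O(\log\ell)$.

*Part (ii).* Run the algorithm with $\delta=1$ and with $\ell'=\ell+t$ in place of $\ell$, where $t>0$ is constant. By Lemma 2, the same rule $b$ is efficient at $\ell'$, with spread $v+o(1)$. Eventually $s'=n\Delta\ell'\le s_1$, so (14) gives
$$D-\mathcal D(\ell')\ge\frac{\Delta(s'-s)}{\mathbb EB}\,\mathbb E\sum_{0\le i<B/s'}i\ \ge\ \frac{c_1t}{n\ell'^2\,\mathbb EB}.$$
The error term $Cs'v$ in (6) is eventually bounded by a constant independent of $t$. For a large fixed $t$ we therefore have $\bar D\le D$. The power bound in (6) is $\mathcal O(De^{\ell+\Gamma(\ell)})$. $\blacksquare$

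## Appendix F: Proof of Theorem 2

By Theorem 1, it suffices to evaluate $\Gamma(L)$ at $L=\ell$ and, in part (a), to bound the spread. Write $\sigma=\sigma_e$ and $\Lambda=\log L$, so that $\Lambda\sim\log(1/D)$.

If $\sigma=0$, the rule $b=\max(Y,-L)$ is optimal. It has bounded spread, and $\Gamma(L)=\mathbb E\min(L,-Y)\to\gamma_E$. This proves the claims about $P_0^*$. From now on $\sigma>0$.

### 1) Preliminaries

Let $F(b)=\Pr(Y<b\mid\hat z)$, which is continuous and strictly increasing. Define
$$\mathcal L(b)=-b+(L+b)F(b),\qquad g(\hat z)=\inf_b\mathcal L(b).$$
The infimum may be restricted to rational $b$, so near-minimizers can be chosen measurably. Hence $\Gamma(L)=\mathbb Eg$.

Put $m=\|\hat z\|^2+d$. Then $b(1-F(b))\le\mathbb E[Y^+\mid\hat z]\le\mathbb E[\|z\|^2\mid\hat z]\le m$. For every $b$ we have
$$\mathcal L(b)\ge LF(b)-m,\qquad\mathcal L(b)\ge\min(L,-b). \tag{19}$$

For $0<\nu<n$, the function $e^{-\nu Y}=\prod_i|H_i|^{-2\nu/n}$ is locally integrable on $\mathbb C^d\setminus\{0\}$. Indeed, fewer than $d$ forms vanish at a nonzero point. They are linearly independent and can be taken as coordinates, and $|x|^{-2\nu/n}$ is locally integrable on $\mathbb C$.

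Since $Y(tz)=Y(z)+\log t^2$, polar coordinates and the case $\nu=d$ give
$$\omega=\frac1{d!}\,\mathbb Ee^{-dY(z/\|z\|)}<\infty,\qquad\operatorname{vol}\{Y<b\}=\pi^d\omega e^{db},\qquad F(b)\le\omega\sigma^{-2d}e^{db}. \tag{20}$$

We also use a small-ball bound. If $W\sim\mathcal{CN}(w_0,\mathbf I_j)$ and $t\le1$, bounding the density on the unit ball gives
$$\frac{t^{2j}}{j!}e^{-(\|w_0\|+1)^2}\le\Pr(\|W\|<t)\le\frac{t^{2j}}{j!}e^{-((\|w_0\|-1)^+)^2}. \tag{21}$$

### 2) Part (a)

Rescale $z$ by $e^{b/2}$ and apply dominated convergence on $\{Y<0\}$. As $b\to-\infty$,
$$e^{-db}F(b)\to\kappa:=\omega\sigma^{-2d}e^{-\|\hat z\|^2/\sigma^2}.$$
For $b\le0$, the set $\{Y<b\}$ contains the ball $\|z\|^2<e^b$, so $F(b)\ge e^{db-Cm}$.

Let $\epsilon=1/(dL)$ and $F(Q)=\epsilon$. Then $Q-\frac1d\log\epsilon\to-\frac1d\log\kappa$ pointwise. Moreover,
$$-C\le Q-\tfrac1d\log\epsilon\le Cm. \tag{22}$$
The left inequality follows from (20). If $Q\le0$, the right one follows from the lower bound on $F$. If $Q>0$, it follows from $\epsilon\ge F(0)\ge e^{-Cm}$ and $Q(1-\epsilon)\le m$. Dominated convergence now gives
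$$\Gamma(L)\le\mathbb E\mathcal L(Q)=\tfrac1d-(1-\epsilon)\mathbb EQ=\tfrac1d\,\mathbb E\log(e\,d\,\kappa L)+o(1). \tag{23}$$

For the reverse inequality, suppose that $b_0\le0$ and $F(b)\ge\kappa'e^{db}$ for all $b\le b_0$. Consider the ranges $b<-\sqrt L$, $-\sqrt L\le b\le b_0$ and $b>b_0$. Use (19) on the first and third. On the second, use $\min_b(-b+Me^{db})=\frac1d\log(edM)$. This gives
$$g\ge\min\Big\{\sqrt L,\ \tfrac1d\log\big(e\,d\,\kappa'(L-\sqrt L)\big),\ LF(b_0)-m\Big\}.$$
Every $\kappa'<\kappa$ is admissible for some $b_0$. Thus $\liminf(g-\Lambda/d)\ge\frac1d\log(ed\kappa)$ pointwise. The choice $b_0=0$, $\kappa'=e^{-Cm}$, with $x\ge\frac1d\log x$ for the third term, gives $g-\Lambda/d\ge-Cm$. Fatou's lemma shows that (23) is an equality up to $o(1)$.

Hence $Q$ is efficient. Its spread is bounded, by (22) and $\mathbb E|S^\circ-(L+Q)|=\epsilon(L+\mathbb EQ)=\mathcal O(1)$. Finally, $\exp(\frac1d\mathbb E\log\kappa)=\omega^{1/d}\sigma^{-2}e^{1-1/\sigma^2}$. Theorem 1 and Lemma 1 now give part (a).

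### 3) A lower bound uniform in $\sigma$

Put $x_i=|H_i(\hat z)|/\sigma$, $x_{\min}=\min_{1\le i\le n}x_i$, $x_0=\|\hat z\|/\sigma$ and $\Lambda_-=\Lambda-\log(d!\,\Lambda)$. We claim that, with $C$ independent of $\sigma$,
$$g\ge\max\Big\{0,\ \frac{\Lambda_--(x_{\min}+1)^2}n,\ \frac{\Lambda_--(x_0+1)^2}d\Big\}-Cm. \tag{24}$$
By (19), $g\ge-m$. Also by (19), $F(b_0)\ge\Lambda/L$ implies $g\ge\min(-b_0,\Lambda-m)$.

If the third entry is positive, take $t^{2d}=e^{(x_0+1)^2-\Lambda_-}$. By (21), $\|z\|<\sigma t$ has conditional probability at least $\Lambda/L$. So $b_0=\log t^2$ is admissible.

If the second entry is positive, choose $i$ with $x_i=x_{\min}$ and take $t^2=e^{(x_i+1)^2-\Lambda_-}$. By (21), $|H_i|<\sigma t$ has conditional probability at least $2\Lambda/L$. The projection of $z$ onto $\ker H_i$ is conditionally independent of $H_i$, and its squared norm is at most $2m$ with probability at least $1/2$. So $b_0=\frac1n\log t^2+\log(2m+1)$ is admissible. This proves (24).

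### 4) Part (b)

Let $\sigma\Lambda\to\alpha<\infty$. We show that $\Gamma(L)\to\gamma_E+\alpha^2/2$.

*Lower bound.* Any two of the variables $H_i(\hat z)$ have a uniformly bounded joint density. The Bonferroni inequalities therefore give $\Pr(x_{\min}^2\le r)=(1+o(1))n\sigma^2r$, uniformly for $0<r\le\Lambda$. In particular, $\mathcal A=\{x_{\min}^2\le\Lambda\}$ has probability $o(1)$.

Outside $\mathcal A$, use $g\ge\mathbb E[\min(L,-Y)\mid\hat z]$. This contributes $\gamma_E+o(1)$ to $\mathbb Eg$. On $\mathcal A$, use (24) and $\mathbb E[m\mathbf 1_{\mathcal A}]\to0$. Up to $o(1)$, this contributes at least
$$\frac1n\,\mathbb E\big(\Lambda_--(x_{\min}+1)^2\big)^+=(1+o(1))\,\sigma^2\int_1^{\Lambda_-}(\sqrt r-1)^2dr\to\frac{\alpha^2}2 .$$

*Upper bound.* Let $\Lambda_+=\Lambda+\log\Lambda$ and $b=\frac1n\sum_ib_i$, where
$$b_i=\begin{cases}2\log\big(|H_i(\hat z)|-\sigma\sqrt{\Lambda_+}\big),&x_i\ge2\sqrt{\Lambda_+},\\ \log\sigma^2-\big(\Lambda_+-((x_i-1)^+)^2\big)^+,&\text{otherwise.}\end{cases}$$
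Then $\Pr(\log|H_i|^2<b_i\mid\hat z)\le e^{-\Lambda_+}$. In the first case this is the tail of $|H_i(w)|$, and in the second it follows from (21). Hence $F(b)\le n/(L\Lambda)$.

The first case contributes $-\gamma_E+o(1)$ to $\mathbb Eb_i$. This follows by dominated convergence, since there $b_i$ is within $\log4$ of $\log|H_i(\hat z)|^2$, and $\sigma\sqrt{\Lambda_+}\to0$.

The density of $x_i^2$ is at most $\sigma^2/(1-\sigma^2)$. The second case thus contributes at most
$$\frac{\sigma^2}{1-\sigma^2}\Big(4\Lambda_+\log\frac1{\sigma^2}+\frac{\Lambda_+^2}2+\mathcal O(\Lambda^{3/2})\Big)\to\frac{\alpha^2}2$$
in absolute value. Therefore
$$\Gamma(L)\le-\mathbb Eb+\frac{n(L+\mathbb E|b|)}{L\Lambda}\le\gamma_E+\frac{\alpha^2}2+o(1).$$

*The case $\alpha=\infty$.* An estimate with larger error variance can be simulated by scaling $\hat z$ and adding independent Gaussian noise. Independent randomness does not increase $G$, so $\Gamma$ is nondecreasing in $\sigma$. Comparison with every finite $\alpha$ gives $\Gamma(L)\to\infty$.

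### 5) Part (c)

Let $\sigma^2\Lambda\to\beta$, and write $\hat z=\sqrt{1-\sigma^2}\,\zeta$ with $\zeta\sim\mathcal{CN}(0,\mathbf I_d)$. Let $\vartheta(\zeta)$ be the maximum in (9) evaluated at $\zeta$. By (24), $\liminf g/\Lambda\ge\vartheta(\zeta)$.

Fix $\zeta$ and $t>\vartheta(\zeta)$. Split the event $\{Y<-t\Lambda\}$ into three parts, and bound their conditional probabilities.

- On $\|z\|\le r$, the density is at most $L^{-((\|\zeta\|-r)^+)^2/\beta+o(1)}$. By (20), the volume is at most $CL^{-dt}$. Since $dt+\|\zeta\|^2/\beta>1$, the probability is $o(1/L)$ for a small fixed $r$.
- On $\|z\|>R$, the Gaussian tail is $o(1/L)$ for a large fixed $R$.
- On $r<\|z\|\le R$, some $|H_i(z)|$ is below $L^{-t/2}$. The density is therefore at most $L^{-\min_i|H_i(\zeta)|^2/\beta+o(1)}$. By local integrability, the volume is $\mathcal O(L^{-\nu t})$ for every $0<\nu<n$. Since $nt+\min_i|H_i(\zeta)|^2/\beta>1$, the probability is $o(1/L)$.

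Thus $g\le\mathcal L(-t\Lambda)\le t\Lambda+o(1)$, and so $g/\Lambda\to\vartheta(\zeta)$. By (19), (20) and $d\ge2$, we also have $-m\le g\le\mathcal L(-\Lambda)\le\Lambda+1$ for large $L$, uniformly in $\zeta$. Dominated convergence gives $\Gamma(L)/\Lambda\to\theta(\beta)$. $\blacksquare$

## Appendix G: Proof of Theorem 3

For $0\le\eta\le1$, let $Q^\eta=\sup\{b:\Pr(Y_\eta<b\mid\hat z)\le\varepsilon\}$. The conditional law of $Y_\eta$ has no atoms, because its level sets are zero sets of nonzero real polynomials. As $\eta\downarrow0$, we have $Y_\eta\downarrow Y$ and hence $Q^\eta\downarrow Q_\varepsilon$. Markov's inequality gives
$$-\frac{\mathbb E[\,|Y|\mid\hat z]}\varepsilon\le Q^\eta\le\frac{\mathbb E[\|z\|^2\mid\hat z]}{1-\varepsilon},$$
so the convergence also holds in mean. Put $\chi=1-\varepsilon$ and $L_0=\ell/\chi-\mathbb EQ_\varepsilon$.

*Lower bounds.* Condition on $\mathcal F_k$. Let $L=L_0+x$ with $x$ bounded, and let $\eta=e^{-L/2}$. By (1), a positive rate with PER $\varepsilon$ satisfies $\rho\le\log(p+1/\eta)+Q^\eta$. Since $\log t\le L-1+te^{-L}$, every admissible action, including $\rho=0$, satisfies
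$$\rho\le(L-1+Q^\eta)^++e^{-L}p+e^{-L/2}.$$
Consequently
$$\mathbb ES=\chi\,\mathbb E\rho\le\chi\big(L-1+\mathbb EQ_\varepsilon+e^{-L}\,\mathbb Ep\big)+o(1).$$
This is (5), so Lemma 4 gives the lower bounds $(1-o(1))KDe^{L_0}$ and $cDe^{L_0}$ in the two regimes.

*Achievability.* Use (4) with $\rho=\log p+Q^{1/p}$. This is the conditional $\varepsilon$-quantile of $I$, so the PER is exactly $\varepsilon$. Then $\mathbb ES=\chi\,\mathbb E\rho=\ell+\chi y(u)+o(1)$, which is (B1). By (1), (B2) holds with $v=\ell$.

For (B3), let $p_{\min}=\delta/V$ and use the event $\{Y\ge Q^{1/p_{\min}},\ Q_\varepsilon\ge-\ell/2\}$. Its probability tends to $1-\varepsilon$. On it, decoding succeeds at every backlog, and $\rho\ge L_0-C-\ell/2\ge\ell/3$.

If $\Delta=o(D^2)$, then $sv=n\Delta\ell^2\to0$. As in Theorem 1(i), Lemma 5 with $\delta\to0$ slowly gives $\bar D\le D$ and $\bar P\le(1+o(1))KDe^{L_0}$. By (2), $\ell=a/D+o(1)$, which proves (10). $\blacksquare$
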